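# The Exact Rate of Greedy Data Subsampling with Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions give a cheap rule for growing a training subsample: refit the model, then add the $m$ unused points predicted to lower a target objective most. We determine the accuracy of this rule up to constant factors for smooth, strongly convex empirical risk minimization with non-degenerate gradients. Suppose each round is greedy with probability $q$ and uniformly random otherwise. After a burn-in, the excess objective at subsample size $n$ has order

$$\min\Big\{\frac{(m+1/q)^2}{n^2},\ \frac{1+qm}{n}\Big\}.$$

The lower bound holds on every instance satisfying our assumptions, for the worse of two consecutive rounds. Greedy selection of single points therefore attains $n^{-2}$, while uniform sampling cannot beat $n^{-1}$. The advantage ends at batch size $\sqrt n$. With decreasing batch sizes, $O(\log n)$ refits and $O(\sqrt n)$ greedily chosen points suffice for the rate $n^{-2}$. All subsamples are unweighted and selected without replacement.

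## 1 Introduction

When a model has to be trained many times, it is common to train it on a small part of the data. A uniform subsample is easy to draw, but its sampling noise passes directly into the fitted parameter. Raj, Musco, Mackey and Fusi [17] proposed to grow the subsample greedily, using influence functions to predict the effect of each candidate on a target $R$, such as a validation loss.

Their main theorem compares $p$ greedy rounds with $p$ random rounds. Both runs start from the same $M$ points and add $m$ points per round. The theorem asserts that

$$R(\theta_p)-\mathbb E R(\theta_p^{\rm rand})\le\sum_{i=0}^{p-1}\Delta_i'+\sum_{i=1}^{p-1}\frac{\tilde Gm^2}{(M+im)^2}. \tag{1}$$

Here $\Delta_i'\le0$ is the objective after a greedy step minus the expected objective after a random step, both taken from the $i$th greedy iterate. This bound gives no convergence rate, and its remainder does not vanish as $p$ grows. We also show that it fails unless $\tilde G$ may grow with $M$. So the size of the advantage over random sampling has remained undetermined.

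**Our Contributions.** We analyze the algorithm of [17] as it stands, including its randomized version, which (1) does not cover. We add a growth condition on $R$, require $R$ to be close to the full-data loss in gradient, and quantify the requirement that influences vary. These conditions hold with high probability for standard regularized models (Proposition 4).

- We prove matching upper and lower bounds jointly in the subsample size $n$, the batch size $m$ and the probability $q$ of a greedy round (Theorem 10). For $q=1$ and $n\ge CM$, the right side of (1) is replaced by $Cm^2/n^2-c/n$. The selected subset is also within $Cm^2/n^2$ of the best subset.
- We locate the threshold for beating random sampling. The gain is an unbounded factor exactly when $m\ll\sqrt n$ and $q\gg1/\sqrt n$. Purely greedy batches with $m\gg\sqrt n$ lose to random sampling by an unbounded factor.
- We give a batch schedule that reaches $O(n^{-2})$ with $O(\log n)$ refits, by adding $O(\sqrt n)$ greedy points to a uniform sample (Corollary 12). No rule adding $o(\sqrt n)$ points improves the order $n^{-1}$, and no rule at all improves $n^{-2}$ in the worst case.

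### 1.1 Related Work

Influence approximations to retraining are developed in [7, 14], and our Lemma 5 is an expansion of that familiar kind. Ting and Brochu [18] use influences as sampling probabilities, which improves the constant in the Monte Carlo rate. Borsos, Mutný and Krause [2] use the same score as [17] but reoptimize real weights after each addition. They obtain an $O(1/n)$ rate when the objective is convex in the weights, which we do not assume. Hu et al. [12] analyze adaptive greedy removal of two points in linear regression. Fan et al. [5] compute the one-step gain of a top-scoring batch under a Gaussian model for the scores. Heo et al. [11] observe that large top-scoring batches can do worse than random ones. Theorem 10 identifies the batch size at which this begins for the iterative algorithm.

The closest theory is that of herding [20]. For mean estimation with $m=q=1$ and selection *with* replacement, the greedy rule is herding. Its squared error is known to be $O(n^{-2})$ when the mean is interior to the convex hull of the data [1, 3]. Our descent step follows the same geometric idea. Without replacement the helpful points may run out, and the recent analysis of Kang et al. [13] assumes that one remains at every step. Lemma 6 shows that helpful points remain, even for a nonlinear estimator and after most of the data have been used.

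The mere existence of subsets with error $O(n^{-2})$ is not new. When $R$ is the full-data loss, one can compute its minimizer and balance the gradients there by discrepancy methods [10]; see also kernel thinning [4]. Hanneke et al. [9] study the existence of good subsets more generally. Our contribution is the exact performance of influence-based selection. We know of no earlier rate better than $n^{-1}$ for it with general losses, and of no matching bounds in $m$ and $q$.

We handle the random rounds with an exponential potential in the style of Hajek [8]. Mixing greedy and random choices has a close analogue in load balancing [16], where Los and Sauerwald [15] showed that randomization helps when decisions are batched. Our decreasing schedule is modeled on geometrically decreasing steps in subgradient methods [6].

## 2 Background and Notation

### 2.1 The Subset Selection Problem

Let $Z$ consist of $N$ indexed training points, and let $\ell(z,\theta)$ be a loss with $\theta\in\mathbb R^d$. For $S\subseteq Z$ write

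$$F_S(\theta)=\frac1{|S|}\sum_{z\in S}\ell(z,\theta),\qquad H_S=\nabla^2F_S,\qquad \theta_S=\arg\min F_S,\qquad F=F_Z.$$

The target $R$ has minimizer $\theta^\star$. We seek a set $S$ of size $n$ with small *excess objective*

$$\mathcal E(S)=R(\theta_S)-R(\theta^\star).$$

An upper bound on $\mathcal E(S)$ also bounds the gap between $S$ and the best subset of any size.

### 2.2 Influence Scores

Let $v_S=H_S(\theta_S)^{-1}\nabla R(\theta_S)$. To first order, adding $z$ to $S$ lowers $R$ by $\langle v_S,\nabla\ell(z,\theta_S)\rangle/(|S|+1)$. Only the ranking of the candidates matters, so we put $u_S=v_S/\|v_S\|$ and call $\langle u_S,\nabla\ell(z,\theta_S)\rangle$ the *score* of $z$. If $v_S=0$, we let $u_S$ be a fixed unit vector. Equal scores are ordered by index.

### 2.3 Notation

The initial subsample has size $M\ge1$. Set $\Theta=\{\theta^\star\}\cup\{\theta_S:|S|\ge M\}$ and

$$g_z=\nabla\ell(z,\theta^\star),\qquad A_S=\sum_{z\in S}g_z,\qquad \Gamma_S=\|\nabla R(\theta_S)\|,\qquad b=\max_{\theta\in\Theta}\|\nabla R(\theta)-\nabla F(\theta)\|.$$

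Thus $b=0$ when the target is the full-data loss. A *constant* is a positive number depending only on the parameters $\lambda,\beta,L,G,\rho,\delta$ introduced next. The constants $c$ and $C$ may change between occurrences.

## 3 First Order Approximation of the Target

### 3.1 Assumptions

**Assumption 1 (Regular loss).** Each $\ell(z,\cdot)$ is convex, and its Hessian is $L$-Lipschitz and at most $\beta I$. Whenever $|S|\ge M$, we have $H_S\succeq\lambda I$ everywhere. For $\theta\in\Theta$ and $z\in Z$, we have $\|\nabla\ell(z,\theta)\|\le G$.

**Assumption 2 (Regular target).** The gradient of $R$ is $\beta$-Lipschitz, and for all $\theta$,

$$\frac\lambda2\|\theta-\theta^\star\|^2\le R(\theta)-R(\theta^\star)\le\frac1{2\lambda}\|\nabla R(\theta)\|^2.$$

Both inequalities follow from $\lambda$-strong convexity, but $R$ need not be convex.

**Assumption 3 (Varying influence).** There are $\rho>0$ and $\delta\in(0,1)$ such that, for every $U\subseteq Z$ with $|U|\ge\delta N$, every unit vector $u$ and every $t\in\mathbb R$,

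$$\frac1{|U|}\sum_{z\in U}|\langle u,g_z\rangle-t|\ge\rho.$$

In words, no $\delta$-fraction of the gradients at $\theta^\star$ concentrates near a hyperplane. This is a property of the data and does not refer to the run of an algorithm.

From now on we work under these assumptions. Put $\kappa=\beta/\lambda\ge1$ and $r=\rho/(4\kappa^2)$, and note that $\rho\le G$. We will also need $b$ to be small. The next statement verifies these requirements for independent data.

**Proposition 4.** *Let $Z$ and $Z'$ be i.i.d. samples from $P$ of sizes $N,N'\to\infty$, and let $R$ be $F_{Z'}$ or $F$. Suppose that, uniformly in $z$, $\lambda I\preceq\nabla^2\ell\preceq\beta I$, the Hessian is $L$-Lipschitz, and $\nabla\ell(z,0)$ is bounded. Let $\theta_P$ minimize the population loss. Suppose the law of $\nabla\ell(z,\theta_P)$ gives every affine hyperplane probability less than $\delta$. Then, for some fixed $G$ and $\rho$, Assumptions 1–3 hold with probability tending to one, and $b=O_P(N^{-1/2}+N'^{-1/2})$.*

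*The hyperplane condition holds for every $\delta$ if this law has a density. It holds for some $\delta<1$ if the covariance is nonsingular.*

The conditions on the loss cover ridge-regularized linear and logistic regression with bounded data.

### 3.2 The Effect of One Batch

Let $|S|\ge M$. Since $A_S/|S|=\nabla F_S(\theta^\star)$, the norm of this vector lies between $\lambda\|\theta_S-\theta^\star\|$ and $\beta\|\theta_S-\theta^\star\|$. Assumption 2 then gives

$$\frac{\lambda}{2\beta^2}\frac{\|A_S\|^2}{|S|^2}\le\mathcal E(S)\le\frac{\beta}{2\lambda^2}\frac{\|A_S\|^2}{|S|^2}\le\frac{\beta G^2}{2\lambda^2}, \tag{2}$$

$$2\lambda\mathcal E(S)\le\Gamma_S^2\le2\beta\mathcal E(S),\qquad \lambda\|\theta_S-\theta^\star\|\le\Gamma_S\le\kappa G. \tag{3}$$

The smoothness bound $\|\nabla R\|^2\le2\beta(R-R(\theta^\star))$ holds everywhere, so $\sqrt{R-R(\theta^\star)}$ is $\sqrt{\beta/2}$-Lipschitz.

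**Lemma 5.** *Let $B\subseteq Z\setminus S$ have size $m$. Put $n'=|S|+m$, $w=\sum_{z\in B}\nabla\ell(z,\theta_S)$ and $K=\beta+LG/\lambda$. Then $\|\theta_{S\cup B}-\theta_S\|\le\|w\|/(\lambda n')$, and*

$$\mathcal E(S\cup B)\le\mathcal E(S)-\frac{\langle v_S,w\rangle}{n'}+\frac{Km\Gamma_S\|w\|+\beta\|w\|^2}{\lambda^2n'^2}.$$

The proofs for this section are in Appendix A.

## 4 Local Greedy Subset Selection

The following is the approximate local $\epsilon$-greedy algorithm of [17], with $q=1-\epsilon$.

> **Algorithm 1.** Input: a set $S_0$ of size $M$, a batch size $m$, a probability $q\in(0,1]$ and a number of rounds $p$.
>
> For $k=0,\dots,p-1$, let $U_k=Z\setminus S_k$ and proceed as follows.
>
> 1. With probability $q$, fit $\theta_{S_k}$ and let $B_k$ be the $m$ points of $U_k$ with the highest scores.
> 2. Otherwise, let $B_k$ be a uniformly random $m$-subset of $U_k$.
> 3. Set $S_{k+1}=S_k\cup B_k$.

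We write $n_k=|S_k|$ and use the subscript $k$ for quantities evaluated at $S_k$, as in $\theta_k$, $A_k$ and $\mathcal E_k$. The symbol $\mathbb E_k$ denotes expectation given $S_0,\dots,S_k$. The superscript "rand" refers to the run from $S_0$ in which every round is random.

Greedy selection consumes the most useful points first, so we must show that useful points remain. The selected gradients sum to zero at their own fit. Consequently the unused gradients sum to $N\nabla F$, however $S$ was chosen. Their mean score is therefore nearly nonnegative, and Assumption 3 forces the upper half of the scores to exceed that mean.

**Lemma 6.** *Let $|S|\ge M$ and $U=Z\setminus S$, with $|U|\ge\max\{\delta N,2m\}$. Let $\bar w$ be the mean of $\nabla\ell(z,\theta_S)$ over $U$, and let $w$ be its sum over the next batch.*

1. *We have $\langle u_S,\bar w\rangle\ge\Gamma_S/\kappa-b/\delta$ and $\|\bar w\|\le(\Gamma_S+b)/\delta$.*
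2. *A greedy batch satisfies $\langle u_S,w\rangle/m\ge\langle u_S,\bar w\rangle+(\rho-\beta\|\theta_S-\theta^\star\|)_+$.*
3. *If $b\le q\delta r$, one round of Algorithm 1 satisfies*

$$\mathbb E\langle v_S,w\rangle\ge\frac{m\Gamma_S}{\beta}\Big(\frac{\Gamma_S}{2\kappa}+qr\Big).$$

This lemma and the results of Section 5 are proved in Appendix B.

## 5 Analysis of the Greedy Method

### 5.1 One-Step Gains Do Not Add Up

We first explain why we replace (1) instead of estimating its terms.

**Proposition 7.** *Let $M\ge7$, and let $Z$ contain $20M$ copies of each of $+1$ and $-1$. Take $\ell(z,\theta)=(\theta-z)^2/2$ and $R=F$. Let $S_0$ consist of $M$ copies of $+1$, and let $m=q=1$ and $p=9M$. Assumptions 1–3 hold with parameters independent of $M$, but (1) requires $\tilde G\ge M/20$.*

The assumptions of [17] also hold here, with parameter space $[-2,2]$. Their proof iterates a two-step estimate that needs the greedy and random fits to be within one step of each other. After many rounds, the two fits can be a constant distance apart.

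**Remark.** The same loss, with equally many points of each sign, shows that some condition on $R$ beyond smoothness is necessary. Choose $R$ with $R'(1)<0$ and $R(1)>R(0)$. The greedy fit stays at $1$ as long as positive points remain, while the random fit tends to $0$ as $n/M\to\infty$.

### 5.2 The Exact Rate

In this subsection $S_0$ is arbitrary, and we assume

$$n:=M+pm\le(1-\delta)N,\qquad m\le\delta N,\qquad b\le q\delta r. \tag{4}$$

Define

$$a=m+\frac1q,\qquad \Psi=\frac{\min\{a^2,\ qan\}}{n^2}=\min\Big\{\frac{(m+1/q)^2}{n^2},\ \frac{1+qm}{n}\Big\}.$$

The upper bound rests on two lemmas. The first limits how far the initial set, the greedy rounds and the noise can move the gradient sum.

**Lemma 8.** *For each $j\le p$ there is a random variable $\xi_j\ge0$ such that $\|A_j\|\le GM+2Gqn_j+\xi_j$ and*

$$\mathbb E\xi_j^2\le Cqan_j,\qquad \mathbb E\xi_j^4\le C\big[(qan_j)^2+m^2qan_j\big].$$

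The second says that each doubling of the subsample lowers $\sqrt{\mathcal E}$ by order $q$, until it reaches a noise floor.

**Lemma 9.** *There are constants $c_0,c_1\le1$ such that, whenever $j\le p$ and $a\le c_0n_j$,*

$$\mathbb E\mathcal E_p\le\frac{18a^2}{c_0^2n_j^2}+2\,\mathbb E\Big(\sqrt{\mathcal E_j}-\frac{c_1q}{8}\log\frac{n}{2n_j}\Big)_+^2.$$

**Theorem 10 (Main theorem).** *Under Assumptions 1–3, there are constants $c,C$ for which the following hold whenever (4) does.*

1. *We always have $\mathbb E\mathcal E_p\le C(\Psi+M^2/n^2)$. If $qn\ge CM$, then*
$$\mathbb E\mathcal E_p\le C\Psi.$$
2. *If $p\ge2$ and $n\ge2M$, then*
$$\mathbb E\mathcal E_{p-1}+\mathbb E\mathcal E_p\ge c\Psi.$$
3. *If $n\ge2M$, uniform sampling satisfies*
$$\frac cn\le\mathbb E\mathcal E_p^{\rm rand}\le C\Big(\frac1n+\frac{M^2}{n^2}+b^2\Big).$$

*In particular, for $q=1$ and $n\ge CM$,*

$$R(\theta_p)-\min_{|S|=n}R(\theta_S)\le\frac{Cm^2}{n^2},\qquad R(\theta_p)-\mathbb ER(\theta_p^{\rm rand})\le\frac{Cm^2}{n^2}-\frac cn.$$

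**Remark (Thresholds).** Fix $M$, take $R=F$, and measure the algorithm by the worse of its last two rounds. Its error divided by that of uniform sampling has order $n\Psi$. This ratio tends to zero if and only if $m/\sqrt n\to0$ and $q\sqrt n\to\infty$. It tends to infinity if and only if $m/\sqrt n\to\infty$ and $qm\to\infty$.

**Remark (Randomization saves refits).** Only greedy rounds need a refit, and their expected number is about $T=qn/m$. For $1\le T\le n$, pure greedy selection gives $\Psi\asymp T^{-2}$. The choice $m\asymp1/q\asymp\sqrt{n/T}$ gives $\Psi\asymp(nT)^{-1}$ with the same number of refits. Random rounds were introduced in [17] to limit overfitting to the validation set. At a fixed refit budget, they also improve the target objective itself.

**Remark (Optimality).** In Proposition 7, every subset of odd size $n$ has $\mathcal E\ge1/(2n^2)$, so no selection rule has a better worst-case order than $n^{-2}$. In that example greedy selection eventually has zero error in every other round. Part 2 therefore cannot be stated for a single round.

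### 5.3 Varying the Batch Size

For greedy rounds there is a deterministic bound whose constants are polynomial in the problem parameters. Set

$$\alpha=\frac r\beta\sqrt{\frac\lambda2},\qquad \Lambda=\frac{(K\kappa+\beta)G^2}{\lambda^2},\qquad D=\frac\Lambda\alpha.$$

**Theorem 11.** *Suppose $b\le\delta r$. Start from any set of at least $M$ points, and run greedy rounds of arbitrary sizes $m_k\le\delta N$, with $n_p\le(1-\delta)N$. Put $h_k=m_k/n_{k+1}$. Then, for every $j<p$,*

$$\sqrt{\mathcal E_p}\le\max\Big\{\sqrt{\mathcal E_j}-\frac\alpha2\sum_{k=j}^{p-1}h_k,\ \ D\max_{j\le k<p}h_k\Big\}.$$

*The same bound holds for exact greedy selection, which chooses the batch minimizing the refitted objective.*

Large batches make fast progress but leave a large error floor. Repeatedly halving the batch size gives both speed and accuracy.

**Corollary 12.** *Let $J=\lceil4D/\alpha\rceil$. There is a constant $C_1\ge1$ with the following property. Given $\zeta\in(0,1)$, let $i_0$ be the least integer with $2^{i_0}\ge C_1\sqrt{n/\zeta}$, and put $s=J(2^{i_0+1}-1)$. Suppose*

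$$2M\le n\le(1-\delta)N,\qquad s\le\min\{n/2,\delta N\},\qquad b\le\min\{\delta r,n^{-1/2}\}.$$

*Draw $n-s$ points uniformly. Then run $J$ greedy rounds at each batch size $2^{i_0},2^{i_0-1},\dots,1$. With probability at least $1-\zeta$, the resulting $n$ points satisfy*

$$\mathcal E\le4D^2/n^2.$$

*The procedure uses $O(\log(n/\zeta))$ refits and $O(\sqrt{n/\zeta})$ greedy points. Conversely, for $2M\le n\le(1-\delta)N$, any rule that adds $s'\le c\sqrt n$ points to a uniform sample of size $n-s'$ has $\mathbb E\mathcal E\ge c/n$.*

## 6 Conclusion and Future Work

Influence-based greedy selection improves the exponent of the subsampling error from $1$ to $2$, and Theorem 10 shows how batching and randomization reduce this gain. The bounds are sharp in $n$, $m$ and $q$, but we do not claim sharpness in the problem parameters. In particular, our constant in Theorem 10(1) can be exponential in those parameters, unlike the constants in Theorem 11. Whether this is necessary for an arbitrary initial set is open. The guarantees also concern $R$ itself, so the statistical error of a validation loss must be accounted for separately. Targets far from the training loss and nonconvex training losses are natural next cases.

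# Appendix

## A First Order Approximation of the Target

**Proof of Proposition 4.** Suppose $\|\nabla\ell(z,0)\|\le G_0$. All empirical and population minimizers lie in the ball of radius $G_0/\lambda$, where the gradients are bounded by $G=G_0(1+\kappa)$. This gives Assumptions 1 and 2.

A bounded class of functions that is uniformly Lipschitz in a bounded finite-dimensional parameter has uniform empirical error $O_P(N^{-1/2})$ [19, Example 19.7]. Apply this to each coordinate of the gradient on that ball, for both samples. We obtain the bound on $b$, and strong convexity gives $\theta^\star\to\theta_P$ in probability.

We claim that for some $\omega>0$ and $\delta'<\delta$, every slab $\{x:|\langle u,x\rangle-t|\le\omega\}$ with $\|u\|=1$ has probability at most $\delta'$ under the law of $\nabla\ell(z,\theta_P)$. Otherwise there are slabs of half-width $1/i$ and probability greater than $\delta-1/i$. The law has bounded support, so their parameters $(u,t)$ converge along a subsequence. Every slab of positive width around the limiting hyperplane then has probability at least $\delta$. So does the hyperplane itself, a contradiction.

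Slabs form a VC class, so their empirical probabilities converge uniformly. Fix $\delta''\in(\delta',\delta)$. With probability tending to one, each slab of half-width $\omega$ contains at most $\delta''N$ of the sample gradients. The average in Assumption 3, with gradients taken at $\theta_P$, is then at least $2\rho:=\omega(1-\delta''/\delta)$. Moving to $\theta^\star$ changes it by at most $\beta\|\theta^\star-\theta_P\|=o_P(1)$.

Finally, a density gives every hyperplane probability zero. A nonsingular covariance gives every hyperplane probability less than one, and the compactness argument with $\delta=1$ makes this bound uniform. ∎

**Proof of Lemma 5.** Write $\theta=\theta_S$, $S'=S\cup B$ and $\theta'=\theta_{S'}$. We have $\nabla F_{S'}(\theta)=w/n'$ and $\nabla F_{S'}(\theta')=0$. Hence

$$\theta'-\theta=-\frac{\bar H^{-1}w}{n'},\qquad \bar H=\int_0^1H_{S'}\big(\theta+t(\theta'-\theta)\big)\,dt\succeq\lambda I.$$

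This proves the first claim. Since $\|w\|\le Gm$ and all Hessians lie between $0$ and $\beta I$,

$$\|\bar H-H_S(\theta)\|\le L\|\theta'-\theta\|+\frac m{n'}\|H_B(\theta)-H_S(\theta)\|\le\frac{Km}{n'}.$$

Thus $\|\bar H^{-1}-H_S(\theta)^{-1}\|\le Km/(\lambda^2n')$. The second claim follows on substituting into

$$R(\theta')\le R(\theta)+\langle\nabla R(\theta),\theta'-\theta\rangle+\tfrac\beta2\|\theta'-\theta\|^2.\qquad∎$$

## B Analysis of the Greedy Method

We use the variance formula for sampling without replacement. Let $(x_z)_{z\in U}$ be vectors with mean $\bar x$ and variance $\sigma^2=|U|^{-1}\sum_z\|x_z-\bar x\|^2$. A uniform $j$-subset $B\subseteq U$ satisfies

$$\mathbb E\Big\|\sum_{z\in B}x_z-j\bar x\Big\|^2=j\sigma^2\,\frac{|U|-j}{|U|-1}. \tag{5}$$

For gradients at a point of $\Theta$ we have $\sigma\le G$. For $x_z=g_z$ and $|U|\ge\delta N$, Assumption 3 gives $\sigma\ge\rho$.

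Under (4), every round $k<p$ has $|U_k|\ge\delta N+m\ge2m$, so Lemma 6 applies to it. The same holds with $m_k$ in the setting of Theorem 11.

### B.1 The Remaining Scores and the Counterexample

**Proof of Lemma 6.** We omit the subscript $S$. Optimality of $\theta$ gives $\bar w=(N/|U|)\nabla F(\theta)$, and $1\le N/|U|\le1/\delta$. Since $\nabla R(\theta)=H(\theta)v$, we have $\|v\|\ge\Gamma/\beta$ and

$$\langle u,\nabla R(\theta)\rangle\ge\lambda\|v\|\ge\Gamma/\kappa.$$

This includes the case $v=0$. Part 1 follows from the definition of $b$.

For part 2, let $s_z$ be the scores on $U$, and let $t$ be their median. Put $\chi_z=1$ on the highest $\lfloor|U|/2\rfloor$ scores, $\chi_z=-1$ on the lowest $\lfloor|U|/2\rfloor$, and $\chi_z=0$ on any remaining point. The weights $(1+\chi_z)/|U|$ sum to one and lie in $[0,1/m]$. Among all weights with these two properties, the average score is maximized by the uniform weights on the top $m$ points. Therefore

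$$\frac{\langle u,w\rangle}m\ge\frac1{|U|}\sum_{z\in U}(1+\chi_z)s_z=\langle u,\bar w\rangle+\frac1{|U|}\sum_{z\in U}|s_z-t|.$$

The last average is nonnegative. By Assumption 3 and smoothness, it is also at least $\rho-\beta\|\theta-\theta^\star\|$.

For part 3, a random batch has mean $m\bar w$. Parts 1 and 2 together with (3) give

$$\frac{\mathbb E\langle u,w\rangle}m\ge\frac\Gamma\kappa-qr+q(\rho-\kappa\Gamma)_+.$$

Moreover,

$$\frac\Gamma{2\kappa}+q(\rho-\kappa\Gamma)_+\ge\frac q{2\kappa^2}\big[\kappa\Gamma+(\rho-\kappa\Gamma)_+\big]\ge2qr.$$

Hence $\mathbb E\langle u,w\rangle\ge m(\Gamma/(2\kappa)+qr)$. Multiply by $\|v\|\ge\Gamma/\beta$. ∎

**Proof of Proposition 7.** The assumptions hold with $\lambda=\beta=1$, $L=0$, $G=2$, $\delta=3/4$ and $\rho=2/3$. For the last value, note that each sign makes up at least a third of any set of $30M$ or more points.

Here $\mathcal E(S)=\theta_S^2/2$, and both signs remain available throughout. When the current sum is nonzero, greedy selection adds a point of the opposite sign. Each greedy step is optimal, so every $\Delta_i'\le0$.

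For $i<M$ the selected points sum to $M-i$. A random step adds $+1$ with probability at least $1/4$. In that event its objective exceeds the greedy one by

$$\frac{2(M-i)}{(M+i+1)^2}\ge\frac{M-i}{2M^2}.$$

Thus $\sum_i\Delta_i'\le-1/16$, and the right side of (1) is at most $-1/16+\tilde G/M$.

At $n=10M$, the sum of the points in the random run has mean in $[0,M]$ and variance at most $10M$. The left side of (1) is therefore at least $-1/200-1/(20M)$. It follows that $\tilde G\ge23M/400-1/20\ge M/20$. ∎

### B.2 The Upper Bound

**Proof of Lemma 8.** Let $y_k=A_{k+1}-A_k$. The mean of $g_z$ over $U_k$ is

$$\bar g_k=\frac{N\nabla F(\theta^\star)-A_k}{|U_k|},\qquad\text{where }\|\nabla F(\theta^\star)\|\le b.$$

A greedy batch has $\|y_k\|\le Gm$, and $b/\delta\le qG$. Consequently

$$\mathbb E_ky_k=-\tau_kA_k+f_k,\qquad \tau_k=\frac{(1-q)m}{|U_k|}\in[0,1],\qquad \|f_k\|\le2Gqm. \tag{6}$$

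The numbers $\tau_k$ are deterministic. The martingale differences $X_k=y_k-\mathbb E_ky_k$ satisfy $\|X_k\|\le2Gm$. By (5),

$$\mathbb E_k\|X_k\|^2\le\mathbb E_k\|y_k-m\bar g_k\|^2\le4G^2qm^2+G^2m\le\sigma_*^2:=4G^2qma.$$

Unroll the recursion $A_{k+1}=(1-\tau_k)A_k+f_k+X_k$. This gives the claimed bound on $\|A_j\|$ with

$$\xi_j=\Big\|\sum_{k<j}\pi_kX_k\Big\|,\qquad \pi_k=\prod_{k<i<j}(1-\tau_i)\in[0,1].$$

For fixed $j$ the weights $\pi_k$ are deterministic. The partial sums thus form a martingale with second moments at most $j\sigma_*^2$. For vectors $x$ and $x'$,

$$\|x+x'\|^4\le\|x\|^4+4\|x\|^2\langle x,x'\rangle+8\|x\|^2\|x'\|^2+3\|x'\|^4.$$

Apply this to each martingale increment. The inner-product term has mean zero, so

$$\mathbb E\xi_j^4\le8(j\sigma_*^2)^2+12G^2m^2j\sigma_*^2.$$

Finally, use $jm\le n_j$. ∎

**Proof of Lemma 9.** Consider a round $k$ with $j\le k<p$. Let $n'=n_{k+1}$, and let $w$ be the sum of the batch gradients at $\theta_k$. By (3), (5), Lemma 6(1) and $m\le a$,

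$$\mathbb E_k\|w\|^2\le qm^2G^2+mG^2+m^2(\Gamma_k/\delta+qr)^2\le Cma(q+\mathcal E_k). \tag{7}$$

In Lemma 5, use $2m\Gamma_k\|w\|\le m^2\Gamma_k^2+\|w\|^2$. With $c_1=\min\{\kappa^{-2},2\alpha\}$, Lemma 6(3) and (3) then yield

$$\mathbb E_k[\mathcal E_{k+1}-\mathcal E_k]\le-\frac{c_1m}{n'}\big(\mathcal E_k+q\sqrt{\mathcal E_k}\big)+\frac{Cma(q+\mathcal E_k)}{n'^2}. \tag{8}$$

We choose $c_0\le1$ below; the constants $C$ in this proof do not depend on it. Define

$$\eta=\frac{c_0n_j}{a}\ge1,\qquad Y_k=\sqrt{\mathcal E_k+\eta^{-2}},\qquad V_k=\exp(\eta Y_k).$$

By (2), $\eta^{-1}\le Y_k\le\bar Y:=(1+\beta G^2/(2\lambda^2))^{1/2}$. Concavity of the square root gives the first inequality below. The Lipschitz property stated after (3) and Lemma 5 give the second:

$$Y_{k+1}-Y_k\le\frac{\mathcal E_{k+1}-\mathcal E_k}{2Y_k},\qquad |Y_{k+1}-Y_k|\le\big|\sqrt{\mathcal E_{k+1}}-\sqrt{\mathcal E_k}\big|\le\frac{C\|w\|}{n'}.$$

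In particular $\eta|Y_{k+1}-Y_k|\le Cc_0$, which is at most $1$ for small $c_0$.

Now use $\exp(t)\le1+t+t^2$ for $|t|\le1$, together with (7), (8), $1/Y_k\le\eta$ and $\eta a/n'\le c_0$. We obtain

$$\frac{\mathbb E_kV_{k+1}}{V_k}\le1+\frac{\eta m}{n'}\Big[-\frac{c_1(\mathcal E_k+q\sqrt{\mathcal E_k})}{2Y_k}+Cc_0(q+\mathcal E_k)\Big].$$

Choose $c_0$ so that also $Cc_0\le c_1/(8\bar Y)$ in this display. The two terms proportional to $\mathcal E_k$ then have nonpositive sum. Since $\sqrt{\mathcal E_k}\ge Y_k-1/\eta$ and $\bar Y\ge1$,

$$\frac{\mathbb E_kV_{k+1}}{V_k}\le1+\gamma_k\Big(\frac4{\eta Y_k}-3\Big),\qquad \gamma_k=\frac{c_1\eta qm}{8n_{k+1}}\le1.$$

For $t\ge1$ we have $\exp(t)(4/t-2)\le15$, because the left side is nonpositive for $t\ge2$ and at most $2\exp(2)$ otherwise. Hence

$$\mathbb E_kV_{k+1}\le(1-\gamma_k)V_k+15\gamma_k,\qquad\text{and so}\qquad \mathbb E_jV_p\le15+V_j\exp\Big(-\sum_{k=j}^{p-1}\gamma_k\Big).$$

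As $m\le a\le n_j$,

$$\sum_{k=j}^{p-1}\frac m{n_{k+1}}\ge\log\frac{n+m}{n_j+m}\ge\log\frac n{2n_j}.$$

Let $W$ be the positive part in the statement of the lemma. Since $V_j\le\exp(1+\eta\sqrt{\mathcal E_j})$, we get $\mathbb E_jV_p\le18\exp(\eta W)$.

The function $\log^2$ is concave on $[\exp(1),\infty)$, where $V_p$ takes its values. Jensen's inequality gives

$$\eta^2\,\mathbb E_j\mathcal E_p\le\mathbb E_j\log^2V_p\le(3+\eta W)^2\le18+2\eta^2W^2.$$

Divide by $\eta^2$ and take expectations. ∎

**Proof of Theorem 10(1).** Lemma 8 and (2) imply

$$\mathbb E\mathcal E_p\le C\,\frac{M^2+q^2n^2+qan}{n^2}. \tag{9}$$

They also provide a constant $C_2$ such that

$$\sqrt{\mathcal E_j}\le C_2(q+\xi_j/n_j)\qquad\text{whenever }M\le qn_j. \tag{10}$$

Put $Q=4\exp(16C_2/c_1)$ and $C_0=Q/c_0$. We prove the bound $C\Psi$ when $qn\ge QM$, and the bound $C(\Psi+M^2/n^2)$ otherwise.

*Case 1: $qn\le C_0a$.* Then $q^2n^2\le C_0qan\le C_0^2n^2\Psi$, so (9) gives the general bound. If $qn\ge QM$, the term $M^2$ is absorbed by $q^2n^2$.

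*Case 2: $C_0a<qn<QM$.* Then $qan\le q^2n^2\le Q^2M^2$, so (9) gives $CM^2/n^2$.

*Case 3: $qn>C_0a$ and $qn\ge QM$.* Let $j$ be the first index with $n_j\ge n/Q$. Both $M$ and $m$ are at most $n/Q$, so $n_j\le2n/Q$. Also $M\le qn_j$ and $a\le c_0qn_j$. Thus (10) and Lemma 9 both apply. The choice of $Q$ ensures that $(c_1/8)\log(n/(2n_j))\ge2C_2$. The positive part $W$ in Lemma 9 therefore satisfies

$$W\le C_2\Big(\frac{\xi_j}{n_j}-q\Big)_+\le\frac{C_2\xi_j^2}{4qn_j^2},$$

where we used $(x-q)_+\le x^2/(4q)$. By Lemma 8, $a\le qn_j$ and $m\le a$,

$$\mathbb EW^2\le\frac C{n_j^2}\Big(a^2+\frac{m^2a}{qn_j}\Big)\le\frac{Ca^2}{n_j^2}.$$

Lemma 9 now gives $\mathbb E\mathcal E_p\le Ca^2/n^2$, and $\Psi=a^2/n^2$ in this case. ∎

### B.3 The Lower Bounds

**Proof of Theorem 10(2).** We show that $\mathbb E\|A_k\|^2$ must increase whenever it is small. Let $1\le k<p$, so that $n_k\ge m$, and recall that $y_k=A_{k+1}-A_k$.

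For a random batch, (5) gives $\mathbb E_k\|y_k\|^2\ge m\rho^2/2$.

For a greedy batch, apply Lemma 6(1)–(2) and move the gradients from $\theta_k$ to $\theta^\star$. Since $b/\delta\le\rho/4$ and $\|\theta_k-\theta^\star\|\le\|A_k\|/(\lambda n_k)$,

$$\langle u_k,y_k\rangle\ge m\big(\rho-b/\delta-2\beta\|\theta_k-\theta^\star\|\big)\ge\frac{m\rho}2-2\kappa\|A_k\|.$$

The inequality $t^2\ge m\rho t-m^2\rho^2/4$ holds for all real $t$. Hence a greedy batch has

$$\|y_k\|^2\ge\frac{m^2\rho^2}4-2\kappa\rho m\|A_k\|.$$

We have $qm^2+(1-q)m\ge\max\{qm^2,m\}\ge qma/2$. Averaging over the two types of round therefore gives

$$\mathbb E_k\|y_k\|^2\ge\frac{\rho^2qma}8-2\kappa\rho qm\|A_k\|.$$

Expand $\|A_k+y_k\|^2$ and use (6):

$$\mathbb E_k\|A_{k+1}\|^2\ge(1-2\tau_k)\|A_k\|^2+qm\Big(\frac{\rho^2a}8-C\|A_k\|\Big).$$

By Young's inequality, $C\|A_k\|\le\rho^2a/16+C_3\|A_k\|^2/a$ for a constant $C_3$. Thus $\phi_k=\mathbb E\|A_k\|^2$ satisfies

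$$\phi_{k+1}\ge(1-\gamma)\phi_k+\nu,\qquad \nu=\frac{\rho^2qma}{16},\qquad \gamma=\frac{C_3qm}a+\frac{2m}{\delta N}.$$

If $\gamma\le1$, iterating from $k=1$ yields

$$\phi_p\ge\frac\nu\gamma\big(1-(1-\gamma)^{p-1}\big)\ge\frac\nu2\min\{p-1,1/\gamma\}.$$

If $\gamma>1$, the last step alone gives $\phi_{p-1}+\phi_p\ge\nu/\gamma$.

The conditions $p\ge2$ and $n\ge2M$ imply $(p-1)m\ge n/4$. Also $m/\gamma\ge c\min\{a/q,n\}$, because $N\ge n$. In both cases,

$$\phi_{p-1}+\phi_p\ge c\,qa\min\{a/q,n\}=cn^2\Psi.$$

The claim follows from (2). ∎

**Proof of Theorem 10(3).** The random run adds a uniform $(n-M)$-subset of $U_0$. By (5), the variance of its final gradient sum lies between $\delta\rho^2n/2$ and $G^2n$. The mean of that sum is

$$\frac{N-n}{N-M}A_0+\frac{(n-M)N}{N-M}\nabla F(\theta^\star),$$

which has norm at most $GM+nb$. Both bounds now follow from (2).

The last two inequalities of the theorem follow from parts 1 and 3. Indeed, for $q=1$ the algorithm is deterministic and $\Psi\le4m^2/n^2$. ∎

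### B.4 Varying the Batch Size

**Proof of Theorem 11.** Write $x=\sqrt{\mathcal E_k}$, $x'=\sqrt{\mathcal E_{k+1}}$ and $h=h_k$. Lemma 5, Lemma 6(3) with $q=1$, the bound $\|w\|\le Gm_k$ and (3) give

$$x'^2\le x^2-2\alpha hx+\Lambda h^2.$$

An exact greedy step does at least as well from the same set, so it satisfies this inequality too. Since $r\le G$ and $\lambda\le\beta$, we have $\alpha^2\le\Lambda$. Hence $\alpha\le D$ and $\Lambda\le D^2$.

If $x\ge Dh$, then $x'^2\le x^2-\alpha hx\le(x-\alpha h/2)^2$. If $x\le Dh$, the right side of the displayed inequality is convex in $x$ and is at most $D^2h^2$ at both $x=0$ and $x=Dh$. In either case,

$$x'\le\max\{x-\alpha h/2,\ Dh\}.$$

Induction on the number of rounds completes the proof. ∎

**Proof of Corollary 12.** By (5), the uniform initial sample has $\mathbb E\|A_0\|^2\le(n-s)^2b^2+(n-s)G^2$. Thus $\mathbb E\mathcal E_0\le C/n$ by (2). For a sufficiently large constant $C_1$, Markov's inequality gives

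$$\sqrt{\mathcal E_0}\le4D\,2^{i_0}/n$$

with probability at least $1-\zeta$.

All subsequent sample sizes lie in $[n/2,n]$. During the stage with batch size $2^i$, we therefore have $2^i/n\le h_k\le2^{i+1}/n$. Suppose this stage starts with $\sqrt{\mathcal E}\le4D\,2^i/n$. By Theorem 11, it ends with

$$\sqrt{\mathcal E}\le\frac{2^i}n\max\Big\{4D-\frac{\alpha J}2,\ 2D\Big\}=\frac{4D\,2^{i-1}}n.$$

This is the starting condition for the next stage. After the stage $i=0$ we have $\sqrt{\mathcal E}\le2D/n$.

For the converse, let $s'\le n/2$. By (5), the gradient sum of a uniform sample of size $n-s'$ has second moment at least $\delta\rho^2n/2$. Any $s'$ further points change this sum by at most $Gs'$. The triangle inequality in $L^2$ shows that the final set $S$ satisfies

$$\big(\mathbb E\|A_S\|^2\big)^{1/2}\ge\rho\sqrt{\delta n/2}-Gs'.$$

If $s'\le\rho\sqrt{\delta n/8}/G$, the right side is at least $\rho\sqrt{\delta n/8}$. Then (2) gives $\mathbb E\mathcal E(S)\ge c/n$. ∎
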